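# A Lower Bound for Multilevel Singular Value Thresholding with Sparse Restriction Operators

Claude

*Autonomous unpublished manuscript*

## Abstract

Multilevel solvers for principal component pursuit replace the singular value decomposition (SVD) of a matrix $M$ by that of a coarse matrix $MR$. The restriction operator $R$ has $n_H$ columns but only about $s$ non-zeros per row, so it delivers $n_H$ matrix–vector products for the price of $s$. We show that, in the worst case, they are worth only about $s\log(en_H/s)$ products. We consider thresholding at level one of an $n\times n$ matrix that has $r$ singular values in $[1+\gamma,1+2\gamma]$, $\gamma\le 1/10$, and no others above one. Algorithms may be randomised and adaptive, but see $M$ only through coarse matrices. If $n/n_H$ exceeds a fixed power of $r\log n/\gamma$, then halving the optimality gap requires

$$\Omega\left(\frac{\log(n/n_H)}{\sqrt\gamma}\Big(1+\frac{r}{s\log(en_H/s)}\Big)\right)$$

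coarse matrices. A new multilevel algorithm attains this bound on the same class whenever $n_H\le n^{1-\Omega(1)}$. As a consequence, in high dimension and with $n_H\le\sqrt n$, every such method has worst-case error $\Omega((sK)^{-2/3})$ after $K$ steps on problems where the exact Frank–Wolfe method has error $O(1/K)$.

## 1 Introduction

Principal component pursuit (PCP) and its compressive version (CPCP) split a data matrix into a low-rank and a sparse part by convex optimisation. Their solvers spend most of their time on the leading singular vectors of a large matrix $M$.

Hovhannisyan, Panagakis, Parpas and Zafeiriou [1] proposed to compute these vectors from a coarse matrix $MR$, where $R\in\mathbb R^{n\times n_H}$ is an interpolation operator with at most two non-zeros per row. Forming $MR$ costs about two matrix–vector products, whatever the value of $n_H$. Their multilevel Frank–Wolfe method keeps the $O(1/K)$ rate provided that the rows of the solution lie in the range of $R$ [1, Assumption 3]. It is natural to try to remove this assumption by changing $R$ between iterations, or by learning it from earlier coarse matrices. If all $n_H$ columns could be made useful, the saving would be polynomial.

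The lower bounds we know of do not exclude this. Simchowitz, El Alaoui and Recht [2] proved that finding $r$ leading eigenvectors with relative gap $\gamma$ takes $\Omega(r\log n/\sqrt\gamma)$ matrix–vector products, which matches block Krylov iteration [3]. Bakshi and Narayanan [4] and Zhang et al. [5] proved related bounds for low-rank approximation. These results count columns, so they cannot rule out even a single coarse step once $n_H\gg r\log n/\sqrt\gamma$. Bounds on the number of adaptive rounds [2, 6] allow wide queries, but do not grow with $r$. None of them takes the sparsity of $R$ into account.

In this paper we determine what a sparse restriction operator is worth. Our contributions, under the assumptions of Section 3.1, are the following.

- In Section 3.3 we prove the lower bound displayed in the abstract (Theorem 4). The supports and the real entries of the operators may be chosen adaptively. For $s=2$ and $n_H=\sqrt n$ the bound is $\Omega((r+\log n)/\sqrt\gamma)$, whereas the results above give at most order $\log n/\sqrt\gamma$.
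- In Section 3.4 we give a matching algorithm for the same class of matrices and $n_H\le n^{1-\Omega(1)}$ (Theorem 5). The logarithmic saving left open by the lower bound is therefore real.
- In Section 4 we show that no choice of operators with bounded $s$ and $n_H\le\sqrt n$, made from earlier coarse matrices, preserves the dimension-free Frank–Wolfe rate on all inputs (Corollary 2).

We take from [2] the spiked Wigner instance and the use of a determinant to measure progress. The main new step, Lemma 4, charges this progress to the Gaussian energy captured by the coarse spaces, instead of to their dimension.

*Notation.* We write $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_1$ for the spectral, Frobenius, nuclear and entrywise $\ell_1$ norms. The $i$-th largest singular value is $\sigma_i$, and $\operatorname{nnz}$ counts non-zero entries. A *normalised Gaussian* matrix has independent $N(0,1/n)$ entries. A GOE matrix is $(G+G^\top)/\sqrt2$ with $G$ square and normalised Gaussian. The letters $c,C$ denote positive absolute constants that may change between occurrences.

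## 2 Singular Value Thresholding and Robust PCA

### 2.1 The Thresholding Subproblem

After rescaling, the low-rank update of the inexact augmented Lagrangian method for PCP is

$$\min_L\ f(L):=\|L\|_*+\tfrac12\|L-M\|_F^2. \tag{1}$$

Its solution $L^\star=\operatorname{SVT}(M)$ replaces each singular value $\sigma$ of $M$ by $(\sigma-1)_+$. We measure progress by

$$g(L):=f(0)-f(L)=\langle M,L\rangle-\|L\|_*-\tfrac12\|L\|_F^2,\qquad g^\star:=g(L^\star).$$

If $Q$ has orthonormal columns, then thresholding the coarse matrix $MQ$ and lifting the result gives

$$g\big(\operatorname{SVT}(MQ)Q^\top\big)=\tfrac12\sum_i(\sigma_i(MQ)-1)_+^2. \tag{2}$$

The choice $Q=I$ gives $g^\star$.

Problem (1) is also an instance of fully observed CPCP. Since $\|S\|_*\le\|S\|_1$, the objective $\frac12\|L+S-M\|_F^2+\|L\|_*+\|S\|_1$ is at least $f(L+S)$, with equality when $S=0$.

### 2.2 Known Results

We use three published results, together with standard Gaussian tail bounds.

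**Theorem 1** ([3, Theorem 1]). *With $O(\log n/\sqrt\epsilon)$ products of $M$ or $M^\top$ with $n\times r$ matrices, block Krylov iteration finds $MQ$ for an orthonormal $Q\in\mathbb R^{n\times r}$ such that, with probability at least $0.99$, $\sigma_i(M)^2-\sigma_i(MQ)^2\le\epsilon\,\sigma_{r+1}(M)^2$ for all $i\le r$.*

**Theorem 2** ([2, Proposition 2.1], with the edge bounds of [7]). *Let $0<\gamma\le1/10$, and let $\theta>1$ solve $\theta+1/\theta=2+3\gamma$. Let $W$ be an $n\times n$ GOE matrix, and let $U_0\in\mathbb R^{n\times r}$ be an independent, uniformly random matrix with orthonormal columns. If $n\ge(r/\gamma)^C$, then with probability at least $0.99$ we have $\big|\|W\|-2\big|\le\gamma/10$, and the $r$ largest eigenvalues of $W+\theta U_0U_0^\top$ are within $\gamma/2$ of $2+3\gamma$.*

**Theorem 3** (Warren [8], in the form of [9, Corollary 2.1]). *A family of $m\ge v$ polynomials of degree at most $d$ in $v$ real variables has at most $(8edm/v)^v$ sign patterns in $\{-,0,+\}^m$.*

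## 3 Multilevel Algorithms and Their Limits

### 3.1 The Coarse Model

Throughout, $1\le s\le n_H\le n$ and $1\le r\le n/25$ are integers, and $0<\gamma\le1/10$. All these parameters are known to the algorithm. Put

$$\ell=\log(en_H/s),\qquad \nu=n/n_H.$$

**Assumption 1.** *The algorithm accesses $M\in\mathbb R^{n\times n}$ only through coarse calls. In a call it chooses $R\in\mathbb R^{n\times n_H}$ with $\operatorname{nnz}(R)\le sn$, and receives $MR$ or $M^\top R$. Its choices and its output $L$ are arbitrary measurable functions of earlier replies and a random seed.*

A call takes at most $sn^2$ scalar multiplications, and all other computation is free. The model contains the coarse SVD of [1] and all deeper levels. It also contains fine-level products with $s$ dense vectors. It does not allow the entries of $M$ to be inspected outside these calls.

**Assumption 2.** *The input satisfies $\sigma_{r+1}(M)\le1$ and $1+\gamma\le\sigma_r(M)\le\sigma_1(M)\le1+2\gamma$.*

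Thus $L^\star$ has rank $r$ and $g^\star\ge r\gamma^2/2$. A lower bound for this class holds for every larger class. The last assumption is needed only for the lower bound.

**Assumption 3.** *We have $\nu\ge(r\log n/\gamma)^{C_0}$, where $C_0$ is a sufficiently large absolute constant.*

Some such condition is necessary: if $n_H=n$, the single call $R=I$ reveals $M$.

### 3.2 Sparse Coarse Spaces

We first bound how much of a Gaussian matrix the range of a sparse matrix can capture. For a fixed dictionary, estimates of this type are familiar from sparse approximation [10]. Here the dictionary depends on the data and may be arbitrarily ill-conditioned, which we handle by counting sign patterns.

**Lemma 1.** *Let $H\in\mathbb R^{n\times p}$ be normalised Gaussian, let $Np^2\log n\le n$, and let $1\le t\le N$. With probability at least $1-2e^{-n/8}$, every $R\in\mathbb R^{n\times N}$ with $\operatorname{nnz}(R)\le tn$ satisfies*

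$$\|\Pi_RH\|_F^2\le Ct\log(eN/t),$$

*where $\Pi_R$ is the orthogonal projector onto the range of $R$.*

*Proof.* Let $h_1,\dots,h_n$ be the rows of $H$, and write $\Pi_RH=RY$ with $Y\in\mathbb R^{N\times p}$. For $I\subseteq\{1,\dots,N\}$, let $\pi_{Y,I}$ be the projector onto the span of the rows of $Y$ indexed by $I$.

Row $j$ of $RY$ lies in the span of the rows of $Y$ indexed by the support of row $j$ of $R$. Choose a subset $I_j$ of this support that indexes a basis of that span. Then $|I_j|\le p$ and $\sum_j|I_j|\le tn$. Applying Cauchy–Schwarz to $\|\Pi_RH\|_F^2=\langle\Pi_RH,H\rangle$ gives

$$\|\Pi_RH\|_F^2\le\sum_j\|\pi_{Y,I_j}h_j\|^2. \tag{3}$$

We now reduce to finitely many $Y$. For $1\le|I|\le p$, put $d_I=\det(Y_IY_I^\top)$. When $d_I>0$, we have $\pi_{Y,I}=Y_I^\top\operatorname{adj}(Y_IY_I^\top)Y_I/d_I$. Consider all the polynomials $d_I$ and

$$\big(Y_I^\top\operatorname{adj}(Y_IY_I^\top)Y_I\big)_{ab}-\frac{i}{p^2}\,d_I,\qquad a,b\le p,\quad i\in\mathbb Z,\ |i|\le p^2.$$

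There are between $Np$ and $4p^4(N+1)^p$ of them, of degree at most $2p$ in $Np$ variables. By Theorem 3 they have at most $\exp(CNp^2\log n)\le e^{Cn}$ sign patterns. Fix a representative $Y'$ of each pattern, independently of $H$.

If $Y$ and $Y'$ have the same pattern, then they have the same independent row sets. The corresponding projectors differ by at most $p^{-2}$ in each entry, and so by at most $1/p$ in norm. Hence the right side of (3) is at most

$$\sum_j\|\pi_{Y',I_j}h_j\|^2+\|H\|_F^2/p.$$

For fixed $Y'$ and $(I_j)$, $n$ times the first term is a $\chi^2$ variable with at most $tn$ degrees of freedom. There are at most $(eN/t)^{tn}$ choices of $(I_j)$. We use $\Pr(\chi^2_d\ge x)\le2^{d/2}e^{-x/4}$ with $x=Ctn\log(eN/t)$. A union bound then controls the first term for all choices, except with probability $e^{-n}$. The same tail bound gives $\|H\|_F^2\le2p$, except with probability $e^{-n/8}$. ∎

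### 3.3 The Lower Bound

In this subsection Assumptions 1 and 3 hold. Fix an algorithm making

$$K\le c_0\,\frac{\log\nu}{\sqrt\gamma}\Big(1+\frac r{s\ell}\Big) \tag{4}$$

calls, where $c_0\le1/2$ is a small absolute constant. Then $K\le r\log n/\gamma$. By taking $C_0$ large, we ensure that $\nu$ exceeds any prescribed absolute constant and that

$$K,\ r,\ \gamma^{-1},\ \log n\ \le\ \nu^{1/100}. \tag{5}$$

Let $\theta\in(1,2)$ be as in Theorem 2, and put

$$\eta=\theta^2-1,\qquad\tau=2+\gamma/5,\qquad\epsilon=\nu^{-1/3},\qquad\delta=\nu^{-1/4}.$$

Since $(\theta-1)^2=3\gamma\theta$, we have $\sqrt\gamma\le\eta\le8\sqrt\gamma<3$. The hard input is

$$M=(W+\theta UU^\top)/\tau,$$

where $W$ is GOE and $U\in\mathbb R^{n\times r}$ is an independent normalised Gaussian matrix. As $M$ is symmetric, the two kinds of call coincide.

Fix the random seed, and let $R_1,\dots,R_K$ be the operators chosen. Set $P_0=I$. Let $Q_k$ be an orthonormal basis of the range of $P_{k-1}R_k$, and set $P_k=P_{k-1}-Q_kQ_k^\top$. Define

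$$A_k=Q_k^\top U,\qquad S_k=\sum_{i\le k}A_i^\top A_i,\qquad\Sigma_k=(I+\theta^2S_k)^{-1},\qquad D_k=S_k+\delta I.$$

The matrix $S_k=U^\top(I-P_k)U$ records how much of $U$ lies in the first $k$ coarse spaces.

Let $\mathcal F_k$ be generated by $MQ_i$ and $A_i$ for $i\le k$. It contains everything the algorithm has seen, so $Q_{k+1}$ is $\mathcal F_k$-measurable. Put $\mu_k=\mathbb E[P_kU\mid\mathcal F_k]$. Revealing the $A_i$ makes the posterior exactly Gaussian.

**Lemma 2.**

1. *Given $\mathcal F_k$, the matrix $\Xi_k:=(P_kU-\mu_k)\Sigma_k^{-1/2}$ is distributed as $P_kG$, with $G\in\mathbb R^{n\times r}$ normalised Gaussian.*
2. *On an enlarged probability space there are independent normalised Gaussian matrices $H_1,\dots,H_K\in\mathbb R^{n\times r}$ such that*

$$\mu_k=P_k(\mu_{k-1}+H_k\Theta_k),\qquad\Theta_k=(\Sigma_{k-1}-\Sigma_k)^{1/2}.$$

*Proof.* We prove part 1 by induction, together with the following claim: given $\mathcal F_k$, the block $P_kWP_k$ is GOE on the range of $P_k$ and is independent of $P_kU$. Both statements hold for $k=0$.

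Condition on $\mathcal F_{k-1}$, and extend $Q_k$ to an orthonormal basis of the range of $P_{k-1}$. By rotation invariance, the five blocks

$$Q_k^\top WQ_k,\quad P_kWQ_k,\quad P_kWP_k,\quad A_k,\quad P_kU$$

are independent. The matrix $(I-P_{k-1})MQ_k$ is already known, by symmetry. The new information therefore consists of $A_k$, $Q_k^\top WQ_k$ and

$$P_kWQ_k+\theta P_kUA_k^\top.$$

In the chosen basis, the last matrix gives one observation $\theta A_ku+N(0,I/n)$ of each row $u$ of $P_kU$, independently over rows. Gaussian conditioning changes the row precision from $n\Sigma_{k-1}^{-1}$ to $n(\Sigma_{k-1}^{-1}+\theta^2A_k^\top A_k)=n\Sigma_k^{-1}$. It leaves $P_kWP_k$ untouched. This completes the induction.

Given $\mathcal F_{k-1}$ and $A_k$, the increment $Z_k=\mu_k-P_k\mu_{k-1}$ is centred Gaussian. Its covariance is the prior covariance minus the posterior covariance, so it is distributed as $P_kG\Theta_k$. With a fresh normalised Gaussian $G_k'$, set

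$$H_k=Z_k\Theta_k^\dagger+G_k'-P_kG_k'\Theta_k\Theta_k^\dagger.$$

Then $P_kH_k\Theta_k=Z_k$. Moreover, $H_k$ is normalised Gaussian given $\mathcal F_{k-1}$, $A_k$ and $G_1',\dots,G_{k-1}'$. It is therefore independent of $H_1,\dots,H_{k-1}$. ∎

Next we show that the known but unexplored part $\mu_k$ of the spike is much smaller than the explored part.

**Lemma 3.** *With probability at least $0.99$, the following hold for all $0\le k\le K$, the second only for $k<K$:*

$$\|\Xi_k^\top\Xi_k-I\|\le\epsilon,\qquad\|Q_{k+1}^\top\Xi_k\|_F\le\epsilon,\qquad\mu_k^\top\mu_k\preceq\eta D_k.$$

*Proof.* We have $\operatorname{rank}P_k\ge n(1-K/\nu)$. By Lemma 2, conditionally on $\mathcal F_k$,

$$\mathbb E\|\Xi_k^\top\Xi_k-I\|_F^2\le\frac{2r^2}n+\frac{rK^2}{\nu^2}\le\frac{3r^2}\nu,$$

$$\mathbb E\|Q_{k+1}^\top\Xi_k\|_F^2\le\frac r\nu,\qquad\mathbb E\|\mu_k^\top\Xi_k\|_F^2\le\frac{r^2}\nu\|\mu_k\|^2.$$

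Markov's inequality gives the first two claims, and also $\|\mu_k^\top\Xi_k\|\le\epsilon\|\mu_k\|$. The total failure probability is at most $5(K+1)r^2\nu^{-1/3}\le0.01$.

Since $\Xi_0=U$, on this event $\|U^\top U-I\|\le\epsilon$ and $\|\mu_k\|\le\|U\|+\|\Xi_k\|\le3$. Expanding

$$U^\top U=S_k+(\mu_k+\Xi_k\Sigma_k^{1/2})^\top(\mu_k+\Xi_k\Sigma_k^{1/2})$$

gives $\mu_k^\top\mu_k\preceq I-S_k-\Sigma_k+8\epsilon I$. Finally, $1-x-(1+\theta^2x)^{-1}\le\eta x$ for $x\ge0$, and $8\epsilon\le\eta\delta$ by (5). ∎

An algorithm makes progress by querying in the directions of $\mu_{k-1}$. By Lemma 2, whatever it removes from $\mu_{k-1}$ is replaced by fresh Gaussian vectors. To keep making progress, it must capture these vectors in later coarse spaces. We quantify this with a potential that depends on all the coarse spaces, including the future ones.

**Lemma 4.** *With probability at least $0.98$, the conclusions of Lemma 3 hold and*

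$$\log\det(I+S_K/\delta)\le C\sqrt\gamma\,K\min\{r,s\ell\}.$$

*Proof.* We work on the event of Lemma 3. Until the last step the argument is deterministic. Put

$$B_k=\mu_{k-1}D_{k-1}^{-1/2},\qquad\widetilde A_k=A_kD_{k-1}^{-1/2},\qquad\Gamma_k=\Theta_kD_{k-1}^{-1/2},$$

and write $\alpha_k=\|\widetilde A_k\|_F$, $\beta_k=\|Q_k^\top B_k\|_F$ and $\zeta=\epsilon/\sqrt\delta=\nu^{-5/24}$. By (5), $4K\zeta^2\le\eta$.

Since $A_k=Q_k^\top(\mu_{k-1}+\Xi_{k-1}\Sigma_{k-1}^{1/2})$, Lemma 3 gives

$$\|B_k\|\le\sqrt\eta,\qquad\alpha_k\le\beta_k+\zeta,\qquad\|\widetilde A_k\|\le2\sqrt\eta. \tag{6}$$

Telescoping the determinants of the $D_k$ gives

$$\log\det(I+S_K/\delta)=\sum_k\log\det(I+\widetilde A_k^\top\widetilde A_k)\le\sum_k\alpha_k^2. \tag{7}$$

By (6), the right side is at most $4\eta Kr$. This is the first of the two required bounds.

For the second, use $X^{-1}-(X+Y)^{-1}\preceq X^{-1}YX^{-1}$, valid for $X\succ0$ and $Y\succeq0$. It gives $\Theta_k^2\preceq\theta^2\Sigma_{k-1}A_k^\top A_k\Sigma_{k-1}$. The contraction $\Sigma_{k-1}$ commutes with $D_{k-1}$, so

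$$\|\Gamma_k\|_F\le2\alpha_k,\qquad\|\Gamma_k\|\le4\sqrt\eta. \tag{8}$$

Let $\Pi=I-P_K$, the projector onto the range of $[R_1,\dots,R_K]$. Define

$$\Phi_k=\|\Pi\mu_kD_k^{-1/2}\|_F^2,\qquad\rho_k=\|\Pi H_k\|_F.$$

The projector $\Pi P_{k-1}$ is the orthogonal sum of $Q_kQ_k^\top$ and $\Pi P_k$. Hence $\|\Pi P_kB_k\|_F^2=\Phi_{k-1}-\beta_k^2$. Using $D_k\succeq D_{k-1}$, Lemma 2, (6) and (8), we obtain

$$\begin{aligned}\Phi_k&\le\|\Pi P_k(B_k+H_k\Gamma_k)\|_F^2\\
&\le\Phi_{k-1}-\beta_k^2+2\|B_k\|\,\rho_k\|\Gamma_k\|_F+\rho_k^2\|\Gamma_k\|^2\\
&\le\Phi_{k-1}-\beta_k^2+4\sqrt\eta\,\rho_k\alpha_k+16\eta\rho_k^2.\end{aligned}$$

Sum over $k$, using $\Phi_0=0$, $\Phi_K\ge0$ and $\alpha_k^2\le2\beta_k^2+2\zeta^2$. This gives

$$\sum_k\alpha_k^2\le8\sqrt\eta\sum_k\rho_k\alpha_k+32\eta\sum_k\rho_k^2+2K\zeta^2.$$

Since $8\sqrt\eta\,\rho_k\alpha_k\le\frac12\alpha_k^2+32\eta\rho_k^2$, it follows that

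$$\sum_k\alpha_k^2\le128\,\eta\,\big\|\Pi[H_1,\dots,H_K]\big\|_F^2+\eta. \tag{9}$$

Apply Lemma 1 with $p=Kr$, $N=Kn_H$ and $t=Ks$. Its hypothesis holds because $Np^2\log n=nK^3r^2\log n/\nu\le n$. The lemma is uniform in $R$, so it does not matter that the $R_k$ depend on the $H_k$. With probability at least $0.99$, it bounds the squared norm in (9) by $CKs\ell$. Together with (7), this completes the proof. ∎

**Theorem 4 (Lower bound).** *There are absolute constants $c_0,C_0>0$ with the following property. Under Assumptions 1 and 3, for every algorithm whose number of calls satisfies (4), there is a symmetric $M$ satisfying Assumption 2 on which, with probability at least $0.95$,*

$$f(L)-f(L^\star)\ge0.9\,\big(f(0)-f(L^\star)\big).$$

*Proof.* Fix the seed, and suppose that the events of Lemma 4 and Theorem 2 hold, with $U_0=U(U^\top U)^{-1/2}$.

We first check Assumption 2. We have $\theta\|UU^\top-U_0U_0^\top\|\le2\epsilon\le\gamma/10$. The $r$ largest eigenvalues of $\tau M$ therefore lie in $[2+2.4\gamma,\,2+3.6\gamma]$. By interlacing, the others lie in $[-\tau,\tau]$. Dividing by $\tau$ gives Assumption 2.

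Next we count the directions that have been found. Let $E$ be the spectral projector of $S_K$ for eigenvalues at most $\nu^{-1/8}$, and let $q=r-\operatorname{rank}E$. By Lemma 4 and (4),

$$\tfrac18\,q\log\nu\le\log\det(I+S_K/\delta)\le2Cc_0\,r\log\nu.$$

Choose $c_0$ so that $q\le r/100$.

We now show that the output is almost uncorrelated with the remaining directions. Write $UE=\bar UE+\Xi'$, where

$$\bar U=(I-P_K)U+\mu_K,\qquad\Xi'=\Xi_K\Sigma_K^{1/2}E.$$

Since $\bar U^\top\bar U=S_K+\mu_K^\top\mu_K\preceq4S_K+3\delta I$, we have $\|\bar UE\|_F^2\le7r\nu^{-1/8}$. Also $\|U\|\le2$ and $\|\Xi'\|\le2$, so

$$\|UEU^\top-\Xi'\Xi'^\top\|_F\le4\sqrt{7r}\,\nu^{-1/16}.$$

Given $\mathcal F_K$, the output $L$ is fixed, and each column $\xi$ of $\Xi'$ is centred Gaussian with covariance at most $I/n$. Thus $\mathbb E[(\xi^\top L\xi)^2\mid\mathcal F_K]\le3\|L\|_F^2/n$. Outside one further event of probability $0.01$, Markov's inequality gives

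$$|\langle L,\Xi'\Xi'^\top\rangle|\le100\,r\sqrt{3/n}\,\|L\|_F.$$

Put $M'=(W+\theta U(I-E)U^\top)/\tau$. The last two displays and (5) imply

$$|\langle M-M',L\rangle|\le\tfrac\gamma{10}\|L\|_F.$$

We have $-I\preceq W/\tau\preceq M'\preceq M$, and $M'$ differs from the contraction $W/\tau$ by a matrix of rank at most $q$. Hence $M'$ has at most $q$ singular values above one, and none above $1+2\gamma$. By von Neumann's trace inequality,

$$\begin{aligned}g(L)&\le\Big(\langle M',L\rangle-\|L\|_*-\tfrac14\|L\|_F^2\Big)+\Big(\tfrac\gamma{10}\|L\|_F-\tfrac14\|L\|_F^2\Big)\\
&\le\sum_i(\sigma_i(M')-1)_+^2+\frac{\gamma^2}{100}\ \le\ 4q\gamma^2+\frac{\gamma^2}{100}\ \le\ \frac{r\gamma^2}{20}\ \le\ \frac{g^\star}{10}.\end{aligned}$$

So for every seed, with probability at least $0.95$ over $M$, Assumption 2 holds and $g(L)\le g^\star/10$. Averaging over the seed and applying Fubini's theorem gives the required fixed $M$. ∎

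### 3.4 A Matching Multilevel Algorithm

We now show that the factor $\ell$ can be gained. The first ingredient is a version of the mailman algorithm of Liberty and Zucker [11]. It groups indices by the pattern of small integers that they carry.

**Lemma 5.** *For $Z\in\mathbb Z^{n\times b}$, each of $MZ$ and $M^\top Z$ can be computed with at most*

$$C\Big(1+\frac{b+\|Z\|_1/n}{s\ell}\Big)$$

*coarse calls.*

*Proof.* If $n_H<8s$, send $s$ columns per call. Otherwise let $d=\lfloor\log_8(n_H/s)\rfloor\ge c\ell$. Call a vector in $\mathbb Z^d$ a codeword if its $\ell_1$ norm is at most $d$. There are at most $2^d\binom{2d}d\le8^d$ codewords, and every $z\in\mathbb Z^d$ is a sum of at most $1+\|z\|_1/d$ of them.

Pad $Z$ with zero columns and cut it into blocks $Z'$ of $sd$ columns. Cut each row of a block into $s$ vectors of length $d$. Recording which codewords each vector uses gives $Z'=RY$, where $Y$ is block diagonal with $s$ copies of the table of codewords. The matrix $R$ has at most $s8^d\le n_H$ columns and at most $sn+\|Z'\|_1/d$ non-zeros. It is therefore a sum of at most $2+\|Z'\|_1/(dsn)$ admissible operators. Summing over the $\lceil b/(sd)\rceil$ blocks proves the claim. ∎

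We thus need an accelerated iteration whose queries have integer entries of constant average size. We use subspace iteration with a Nesterov-type recurrence, and round only its second differences. The outer analysis follows the noisy power method of Hardt and Price [12]. Acceleration with unbiased compression is known in convex optimisation [13].

Put

$$J=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix},\qquad B=\frac{I-J}3,$$

$$b=25r,\qquad T=\Big\lceil\frac{80}{\sqrt\gamma}\Big\rceil,\qquad\Delta=\frac{c_1}{T^2\sqrt n},$$

where $c_1$ is a small absolute constant. To *round* a matrix means to move each entry, independently, to one of the two adjacent multiples of $\Delta$ so that its mean is preserved.

> **Algorithm 1: Multilevel subspace iteration with rounding**
>
> 1. Let $X$ be an orthonormal basis for the range of a $2n\times b$ Gaussian matrix.
> 2. For $j=0,\dots,\lceil\log_2(40\sqrt n)\rceil$:
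>    - Set $Y_{-1}=Y_0=0$.
>    - For $t=0,\dots,T-1$:
>      - Set $G_t=X/T^2-B(2Y_t-Y_{t-1})$.
>      - Round $G_t$ to $\widehat G_t$, and compute $J\widehat G_t$ by Lemma 5.
>      - Set $Y_{t+1}=2Y_t-Y_{t-1}+\widehat G_t$.
>    - Replace $X$ by $b$ orthonormal columns whose span contains the range of $Y_T$.
> 3. Let $Q$ be an orthonormal basis for the range of the lower $n\times b$ block of $Y_T$.
> 4. Return $L=\operatorname{SVT}(MQ)Q^\top$.

Each $Y_t$ is a linear combination of earlier matrices $\widehat G_i$. Hence $BY_t$ and $MQ$ need no further calls.

Under Assumption 2, $B$ has $r$ negative eigenvalues, all in $[-2\gamma/3,-\gamma/3]$. Its other eigenvalues lie in $[0,1)$. Define polynomials in $w$ by

$$\psi_{-1}=0,\qquad\psi_0=1,\qquad\widetilde\psi_t=2\psi_t-\psi_{t-1},\qquad\psi_{t+1}=(1-w)\widetilde\psi_t,$$

and let $F=T^{-2}\sum_{t=0}^{T-1}\psi_t$.

**Lemma 6.** *Under Assumption 2, for every eigenvalue $w$ of $B$ and all $0\le t<T$:*

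1. *$F(w)\ge8$ if $w<0$, and $(1+w/\gamma)F(w)^2\le2$ if $w\ge0$;*
2. *$(1+|w|/\gamma)\,\psi_t(w)^2\le CT^2$;*
3. *$|\psi_t(w)-\psi_{t-1}(w)|\le C$ and $\sum_{i<T}w^2\widetilde\psi_i(w)^2\le C$.*

*Proof.* Put $a=1-w$ and $z_\pm=a\pm\sqrt{-aw}$. Solving the recurrence gives

$$\psi_t=\sum_{i=0}^tz_+^iz_-^{t-i},\qquad wT^2F(w)=1-\tfrac12(z_+^T+z_-^T).$$

Suppose $0<w<1$; the case $w=0$ follows by continuity. Write $z_\pm=\sqrt a\,e^{\pm\mathrm i\varphi}$ with $\sin\varphi=\sqrt w$. Then

$$\psi_t=a^{t/2}\,\frac{\sin((t+1)\varphi)}{\sin\varphi},\qquad\psi_t-\psi_{t-1}=a^{(t-1)/2}\cos((t+1)\varphi).$$

Thus $|\psi_t|\le\min\{t+1,\,a^{t/2}/\sqrt w\}$, $|\psi_t-\psi_{t-1}|\le1$ and $\sum_tw^2\psi_t^2\le1$. This proves parts 2 and 3. Also $|F|\le\min\{1,2/(wT^2)\}\le\min\{1,\gamma/w\}$, which proves part 1.

Suppose $w<0$. Then $0<z_\pm\le1+2\sqrt\gamma$, so $|\psi_t|\le CT$ for $t<T$. Parts 2 and 3 follow from $|w|\le C/T^2$ and the identity $\psi_{t+1}-2\psi_t+\psi_{t-1}=-w\widetilde\psi_t$. Since $a\ge1$, the binomial theorem gives $\frac12(z_+^T+z_-^T)\ge1+\binom T4w^2$. Therefore $F(w)\ge T^2|w|/256\ge8$. ∎

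**Theorem 5 (Upper bound).** *Let Assumption 2 hold, and abort Algorithm 1 if it would exceed*

$$C\,\frac{\log n}{\sqrt\gamma}\Big(1+\frac r{s\ell}\Big)$$

*coarse calls. With probability at least $0.95$, it finishes and returns $L$ with $f(L)-f(L^\star)\le0.02\,(f(0)-f(L^\star))$.*

*Proof.* Consider one outer iteration, conditionally on $X$, and put $N_t=\widehat G_t-G_t$. Given the past, the entries of $N_t$ are independent and centred, and each lies in an interval of length $\Delta$. By linearity,

$$Y_T=F(B)X+E,\qquad E=\sum_{t<T}\psi_{T-1-t}(B)N_t, \tag{10}$$

$$G_t=(\psi_t-\psi_{t-1})(B)\,X/T^2-\sum_{i<t}B\,\widetilde\psi_{t-1-i}(B)N_i. \tag{11}$$

*Number of calls.* The terms of (11) are orthogonal in expectation. Also $\mathbb E\|AN_i\|_F^2\le b\Delta^2\|A\|_F^2$ for any fixed $A$. Part 3 of Lemma 6 gives

$$\mathbb E\|G_t\|_F^2\le Cb/T^4+Cnb\Delta^2\le Cnb\Delta^2,$$

where the last constant depends on $c_1$. Rounding preserves expected absolute values, so $\mathbb E\|\widehat G_t/\Delta\|_1\le Cnb$ by Cauchy–Schwarz. By Lemma 5, each of the $O(T\log n)$ inner steps takes $O(1+r/(s\ell))$ calls in expectation. Markov's inequality bounds the probability of aborting by $0.01$.

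*Rounding error.* Let $V\in\mathbb R^{2n\times r}$ contain orthonormal eigenvectors of $J$ for $\sigma_1(M),\dots,\sigma_r(M)$. Put

$$\Omega=(I+|B|/\gamma)^{1/2},\qquad\kappa_j=\max\{1/10,\ 2^{2-j}\sqrt{n/r}\}.$$

Fix unit vectors $u,v$. By (10), part 2 of Lemma 6 and Hoeffding's lemma applied successively to the $N_t$, the variable $u^\top\Omega Ev$ is sub-Gaussian with variance proxy $C\Delta^2T^3\le Cc_1^2/n$. Since $\|\Omega^{-1}\|\le1$, the same holds for $u^\top Ev$. Union bounds over $1/4$-nets give

$$\Pr(\|\Omega E\|>x)\le2\cdot9^{3n}e^{-cnx^2/c_1^2},\qquad\Pr(\|V^\top E\|>x)\le2\cdot9^{26r}e^{-cnx^2/c_1^2}.$$

We have $n/(1+\kappa_j)^2\ge\min\{n,4^jr\}/64$. So, for small $c_1$, outer iteration $j$ satisfies

$$\|\Omega E\|\le1/10,\qquad\|V^\top E\|\le1/(1+\kappa_j), \tag{12}$$

except with probability $2\exp(-10\min\{n,4^jr\})$. Over all outer iterations these probabilities sum to less than $0.01$.

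*Convergence.* We claim that, at the start of iteration $j$, the range of $X$ contains the columns of some $V+\Upsilon$ with $V^\top\Upsilon=0$ and $\|\Upsilon\|\le\kappa_j$.

For $j=0$, let $G$ be the initial matrix, scaled to have unit-variance entries. The Gaussian singular value bounds of [14] give $\|G\|\le4\sqrt n$ and $\sigma_r(V^\top G)\ge\sqrt r$, except with probability $e^{-n/2}+e^{-9r/2}<0.02$. Take $\Upsilon=(I-VV^\top)G(V^\top G)^\dagger$.

For the induction step, write $V+\Upsilon=XZ$, so that $\|Z\|\le1+\kappa_j$. By Lemma 6, $F(B)V=V\Lambda$ with $\Lambda\succeq8I$. Equation (10) gives

$$Y_TZ=V(\Lambda+V^\top EZ)+F(B)\Upsilon+(I-VV^\top)EZ.$$

By (12), $\Lambda+V^\top EZ$ has an inverse of norm at most $1/7$. Multiplying by this inverse, we find that the range of $Y_T$ contains the columns of some $V+\Upsilon'$ with $V^\top\Upsilon'=0$. Since $\Omega$ commutes with $VV^\top$, part 1 of Lemma 6 gives

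$$\|\Upsilon'\|\le\|\Omega\Upsilon'\|\le\frac{\sqrt2\,\kappa_j+(1+\kappa_j)/10}7\le\frac{\kappa_j}2.$$

This proves the claim. In the last iteration $\kappa_j=1/10$, so $\|\Omega\Upsilon'\|\le1/20$.

*The output.* On the orthogonal complement of $V$ we have $\sigma_1(M)I-J\preceq2\gamma I+3B\preceq3\gamma\Omega^2$. Fix $i\le r$ and put $\sigma=\sigma_i(M)-\gamma/100$. For a unit vector $v$ supported on the first $i$ coordinates, $x=(V+\Upsilon')v$ satisfies

$$x^\top(J-\sigma I)x\ge\gamma/100-3\gamma/400>0.$$

Hence the compression of $J$ to $\mathbb R^n\oplus\operatorname{range}(Q)$ has at least $i$ eigenvalues above $\sigma$. Its positive eigenvalues are the non-zero singular values of $MQ$. Therefore $\sigma_i(MQ)-1\ge0.99\,(\sigma_i(M)-1)$ for all $i\le r$, and (2) gives $g(L)\ge0.98\,g^\star$. ∎

## 4 Consequences

### 4.1 The Cost of Thresholding

Theorems 4 and 5 together give the following.

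**Corollary 1.** *Fix $\omega\in(0,1)$. Let $n_H\le n^{1-\omega}$ and $n\ge(r/\gamma)^{C(\omega)}$, with $C(\omega)$ sufficiently large. Under Assumption 1, the least number of calls with which an algorithm can halve the gap $f(0)-f(L^\star)$ with probability at least $2/3$, for every $M$ satisfying Assumption 2, is*

$$\Theta_\omega\left(\frac{\log n}{\sqrt\gamma}\Big(1+\frac r{s\log(en_H/s)}\Big)\right).$$

For comparison, Theorem 1 with $\epsilon=\gamma/100$ and (2) solve the same task with $O((1+r/s)\log n/\sqrt\gamma)$ calls, each consisting of $s$ dense vectors. This method needs no upper bound on $\sigma_1(M)$. So, in the range of Corollary 1, sparse coarse models improve on block Krylov iteration by at most a factor $O_\omega(\log(en_H/s))$ in the worst case, even if the bound on $\sigma_1(M)$ is dropped from Assumption 2. With that bound, the factor is attained when $r\ge s\ell$.

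### 4.2 Multilevel Frank–Wolfe

When $\|L^\star\|_*\le2$, problem (1) is equivalent to

$$\min\ \tfrac12\|L-M\|_F^2+t\quad\text{subject to}\quad\|L\|_*\le t\le2.$$

The gradient is $1$-Lipschitz and the squared diameter is at most $20$. The exact Frank–Wolfe method therefore has error at most $40/(K+2)$ after $K$ iterations [1, Theorem 2]. A multilevel iteration uses the coarse gradient $(L-M)R$, which takes one call.

**Corollary 2.** *Let $K\ge1$, $s\le n_H\le\sqrt n$ and $n\ge(2sK)^C$. For every algorithm that satisfies Assumption 1 and makes $K$ calls, there is an $M$ with $\|M\|\le1.2$, $\|L^\star\|_*\le2$ and $\operatorname{rank}L^\star\le C(sK)^{2/3}$ on which, with probability at least $0.95$,*

$$f(L)-f(L^\star)\ge c\,(sK)^{-2/3}.$$

*Proof.* Take $r=\max\{10,\lceil(2sK/c_0)^{2/3}\rceil\}$ and $\gamma=1/r$. The conditions on $n$ give Assumption 3 and $\log\nu\ge\ell/2$. The right side of (4) is then at least $c_0r^{3/2}/(2s)\ge K$. Theorem 4 gives an error of at least $0.9\,r\gamma^2/2=0.45/r$. Finally, $\|L^\star\|_*\le2r\gamma=2$. ∎

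The coarse dimension here may be far larger than the rank of the solution. The $O(1/K)$ rate of [1] thus depends on knowing a suitable coarse space in advance. In the worst case, sparse operators cannot learn one quickly enough to keep that rate.

## 5 Conclusion

We proved a lower bound for all algorithms that threshold a square matrix through sparse coarse models, and matched it for clustered leading singular values and $n_H\le n^{1-\Omega(1)}$. A restriction operator with $n_H$ columns and $s$ non-zeros per row can do the work of about $s\log(en_H/s)$ dense vectors, and in the worst case no more.

The lower bound is an oracle bound. It does not cover methods that also read the entries of $M$, or coarse dimensions that are a constant fraction of $n$. It is compatible with large gains on data that are smooth in a known ordering. Algorithm 1 is analysed in exact arithmetic and has large constants; its purpose is to show that the lower bound is sharp. We have not determined whether the logarithmic saving persists when the leading singular values are widely spread.
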